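# A randomized hyperbolic augmented Lagrangian algorithm with iterates of finite length for continuous multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we strengthen the theorem of Tougma, Kaboré and Somé that accumulation points of the multiobjective hyperbolic augmented Lagrangian algorithm are feasible and weakly Pareto optimal. We consider feasible problems with continuous data and compact level sets, and subproblems solved globally with geometrically decreasing errors. Our variant raises the penalty parameter at every iteration and selects the iterate by a scalarization with a suitable Gaussian perturbation. If the perturbation fades slowly enough, then almost surely the whole sequence converges to a Pareto optimal point and has finite length. It makes only $O(\log^a(1/\varepsilon))$ steps longer than $\varepsilon$, for every $a>1$. No convexity, isolated solution or Kurdyka–Łojasiewicz inequality is needed. A slow enough schedule exists for every such problem. We give one explicitly under a Dini condition on the optimal value, and another under the usual hypothesis of barrier methods. We also prove that no finite-precision method converges to a solution on every such problem, and that no deterministic one guarantees finite length.

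*2020 Mathematics Subject Classification.* 90C29, 90C26, 65K05, 60G15.

*Key words and phrases.* Hyperbolic penalty, Pareto optimality, finite length, Gaussian process.

## 1. Introduction

A multiobjective problem has several criteria, which usually conflict, and its solutions are the Pareto optimal points. Constraints are often handled by adding a penalty to each criterion and solving a sequence of simpler problems. Convergence theorems for such methods generally describe accumulation points and do not say whether the iterates settle down.

In 2001, Xavier [24] introduced the hyperbolic penalty, on which Costa, Rocha and Fernandes [11] later built a scalar augmented Lagrangian. In 2020, Cocchi and Lapucci [10] studied a multiobjective augmented Lagrangian with a quadratic penalty. In 2024, Tougma, Kaboré and Somé [22] treated the hyperbolic case. Their Theorems 4.2 and 4.3, whose proofs use global solutions of the subproblems, state that accumulation points are feasible and weakly Pareto optimal. The penalty and barrier methods of Fukuda, Graña Drummond and Raupp [13, 14] reach Pareto optimal accumulation points through a strongly increasing auxiliary function. The whole barrier sequence converges if it has an accumulation point and the scalarized problem has a unique solution [14, Corollary 4.3].

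For nonisolated solutions, the convergence results known to us rely on further structure, such as convexity [20] or the Kurdyka–Łojasiewicz (KL) inequality [4, 6, 19]. The latter gives finite length, that is, $\sum_k\|x^{k+1}-x^k\|<\infty$. Recent results under weak constraint qualifications, such as [16], concern subsequences. Even for smooth convex data, central paths can diverge and Tikhonov paths can have infinite length [5].

In this work, we obtain finite length without such structure. We assume a feasible problem with continuous data and compact level sets, and global subproblem solutions with geometrically decreasing errors. Our contributions are the following:

- We give a randomized variant of the algorithm of [22]. If its perturbation fades slowly enough, the iterates converge almost surely, with finite length, to a Pareto optimal point. For a suitable perturbation, the number of steps longer than $\varepsilon$ is $O(\log^a(1/\varepsilon))$ for every $a>1$ (Theorem 4.6). To our knowledge, this is new even for one objective.
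- We show that a slow enough schedule always exists, and we give explicit schedules under either of two mild conditions (Propositions 5.1 and 5.2).
- We prove lower bounds for all finite-precision methods (Theorem 5.4). Some condition on the problem is unavoidable, and so is randomization. The threshold $a>1$ and the leading term $n^2$ in our bound on the expected movement are optimal.

The KL results use cheap local steps and yield stationary points, so they are not comparable with ours in cost.

Several ingredients have antecedents. Selection by a vanishing perturbation is Tikhonov's principle [3], and the auxiliary function follows [13, 14]. Kalai and Vempala [15] used random perturbations to make a minimizer change rarely, and Abernethy et al. [1] analyzed such perturbations by Gaussian smoothing. The telescoping in Lemma 4.5 is related to the analysis of nested convex bodies in [8] and to energy estimates for differences of convex functions [21].

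Section 2 contains the preliminaries, and Section 3 presents the algorithm. Section 4 proves its convergence. Section 5 treats the choice of the schedule and the lower bounds, and Section 6 concludes.

## 2. Preliminaries

We consider the problem

$$\min\ F(x)=(f_1(x),\dots,f_q(x))\quad\text{s.t.}\quad g_i(x)\le0\ \ (i=1,\dots,p),\quad x\in\Omega, \tag{2.1}$$

where $\Omega\subseteq\mathbb R^n$ is closed. The setting of [22] is $\Omega=\mathbb R^n$. The feasible set is $\mathcal X$, and the constraint violation is $\theta(x)=\sum_i[g_i(x)]_+$. Vector inequalities are componentwise, $e=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1.** Let $G:A\to\mathbb R^q$ and $\epsilon\ge0$. A point $x\in A$ is *Pareto optimal* if no $y\in A$ satisfies $G(y)\le G(x)$ and $G(y)\ne G(x)$. It is an *$\epsilon$-Pareto point* if no $y\in A$ satisfies $G(y)<G(x)-\epsilon e$. For $\epsilon=0$, it is called *weakly Pareto optimal*. For problem (2.1), we take $G=F$ and $A=\mathcal X$.

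Fix a reference point $r\in\mathbb R^q$ and $\beta>0$, and put

$$\Phi(z)=\frac1\beta\log\sum_{j=1}^q\exp\big(\beta(z_j-r_j)\big),\qquad \varphi=\Phi\circ F .$$

The function $\Phi$ is strictly increasing in each variable, and $\Phi(z+se)=\Phi(z)+s$. Hence a minimizer of $\Phi\circ G$ is Pareto optimal for $G$, and an $\epsilon$-minimizer is an $\epsilon$-Pareto point. Moreover, $\Phi$ is Lipschitz and $\Phi(z)\ge\max_j(z_j-r_j)$.

If $r=F(y)$ with $y\in\mathcal X$, every minimizer $x$ of $\varphi$ on $\mathcal X$ satisfies $F(x)\le F(y)+\beta^{-1}(\log q)e$. Thus nonconvex parts of the Pareto front can also be targeted.

We measure steps with the following functions.

**Definition 2.2.** A *gauge* is a continuous concave function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$. It is *regular* if

$$J(\psi)=\int_1^\infty\sqrt{\psi(\exp(-u^2))}\,du<\infty .$$

A gauge is nondecreasing and subadditive, and $\psi(s)\ge s$ on $[0,1]$. For a regular gauge, the monotone integrand above is $O(1/u)$. Therefore $\int_1^\infty u\,\psi(\exp(-u^2))\,du<\infty$, which gives

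$$\sum_{k\ge1}\psi(\exp(-ck))<\infty\qquad\text{for every }c>0. \tag{2.2}$$

The gauge $\min\{s,1\}$ is regular. Further gauges are defined on $(0,1]$ by

$$\psi_a(s)=\Big(1+\frac{\log(1/s)}{a+1}\Big)^{-a}\quad(a\ge1),\qquad \psi_*=\sum_{j\ge1}2^{-j}\psi_{1+1/j}.$$

Indeed, $\psi_a''(s)$ has the sign of $\log s$ on $(0,1)$. For $a>1$, we have $J(\psi_a)\le(a+1)^{a/2}/(a-1)$, so $\psi_a$ is regular. So is $\psi_*$, because $J(\psi_*)\le\sum_j3j\,2^{-j/2}$.

**Lemma 2.3** ([2, 12]). *For every regular gauge $\psi$, there is a centered Gaussian process $B$ on $[0,1]$ with continuous paths such that*

$$\mathbb E[B(s)B(s')]=1-\psi(|s-s'|),\qquad \mathbb E\max_{[0,1]}B^2<\infty .$$

*Proof.* By Pólya's criterion [12, Chapter XV], an even continuous function that is convex on $[0,\infty)$, equals $1$ at $0$ and vanishes at infinity is positive definite. Hence a centered Gaussian process with this covariance exists.

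By Fernique's criterion [2, Theorem 1.4.1], it has a continuous version if its increments have standard deviation at most $\pi(|s-s'|)$, with $\pi$ nondecreasing and $\int_1^\infty\pi(\exp(-u^2))\,du<\infty$. We take $\pi=\sqrt{2\psi}$. Finally, the supremum of an almost surely bounded Gaussian process has Gaussian tails [2, Theorem 2.1.1]. $\square$

## 3. Randomized hyperbolic augmented Lagrangian function

### 3.1. Principle

The vector function used in [22] is $\mathcal L_k=F+\mathcal P_k\,e$, where

$$\mathcal P_k(x)=\frac12\sum_{i=1}^p\delta_i^k[g_i(x)]_+^2+\tau_k\sum_{i=1}^p\Big(g_i(x)+\sqrt{g_i(x)^2+\mu_k^2}\Big).$$

Any approximate Pareto point of $\mathcal L_k$ is accepted there. This freedom prevents a stronger conclusion. For $F(x)=(x_1^2,\,x_1^2+x_2^2)$ and $g\equiv-1$, every sequence on the line $x_1=0$ is acceptable, although only the origin is Pareto optimal.

We select the iterate with a random function that is drawn once. Let $\chi(s)=s$ if $\Omega\subseteq[0,1]^n$, and $\chi(s)=\frac12+\frac1\pi\arctan s$ otherwise. Fix a regular gauge $\psi$. Take copies $B_1,\dots,B_n$ of $B$ and standard normal variables $\xi_1,\dots,\xi_n$, all independent. On $\Omega$, define

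$$W(x)=\sum_{i=1}^n\big[B_i(\chi(x_i))+\xi_i\chi(x_i)\big],\qquad \rho(x,y)=\sum_{i=1}^n\psi\big(|\chi(x_i)-\chi(y_i)|\big).$$

Then $\rho$ is a bounded continuous metric, and

$$\mathbb E(W(x)-W(y))^2\ge2\rho(x,y),\qquad v(x):=\mathbb EW(x)^2=n+\sum_i\chi(x_i)^2\in[n,2n]. \tag{3.1}$$

Put $M=\sup_\Omega|W|$ and $\kappa=1+(\mathbb E\max B^2)^{1/2}$. The constant $\kappa$ depends only on $\psi$, and Minkowski's inequality gives

$$\mathbb EM\le(\mathbb EM^2)^{1/2}\le\kappa n. \tag{3.2}$$

### 3.2. Algorithm

**Algorithm 1.**

*Data:* $\tau_1>0$; $\sigma>1$; $\mu_1\ge0$; $0<\zeta<1/\sigma$; $\delta^+\ge0$; $\delta^1\in[0,\delta^+]^p$; tolerances $\epsilon_k>0$; a schedule $1\le t_1\le t_2\le\cdots$. All these are deterministic.

Draw $W$. For $k=1,2,\dots$:

1. Find an $\epsilon_k$-minimizer $x^k$ over $\Omega$ of
$$\Phi(\mathcal L_k(x))+\frac{W(x)}{t_k}=\varphi(x)+\mathcal P_k(x)+\frac{W(x)}{t_k}.$$
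2. For each $i$, set $\delta_i^{k+1}=0$ if $g_i(x^k)\le0$. Otherwise, set
$$\delta_i^{k+1}=\min\Big\{\delta_i^k+\tau_k\Big(1+\frac{g_i(x^k)}{\sqrt{g_i(x^k)^2+\mu_k^2}}\Big),\ \delta^+\Big\}.$$
3. Set $\mu_{k+1}=\zeta\mu_k$ and $\tau_{k+1}=\sigma\tau_k$.

There are two changes from [22]. Step 1 specifies the selection. Step 3 always raises $\tau_k$, which keeps it independent of $W$.

In Step 1, one may replace $W$ by any function uniformly within $t_k\epsilon_k$ of it, since this only triples the tolerance. Polynomials in the $\chi(x_i)$ can be used. For $\mu_1>0$ and $C^1$ data, the subproblems are then $C^1$.

## 4. Convergence analysis

The following assumptions hold in this section and in Section 5.1.

**Assumption 1.** For each $z\in\mathbb R^q$, the set $\{x\in\Omega:F(x)\le z\}$ is compact.

**Assumption 2.** The maps $F$ and $g$ are continuous on $\Omega$, and $\mathcal X\neq\emptyset$.

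**Assumption 3.** The points $x^k$ are chosen measurably, and $\epsilon_k=O(c^k)$ for some $c\in(0,1)$.

A measurable choice always exists: take the first acceptable point of a fixed dense sequence in $\Omega$.

We call a function on $\Omega$ *coercive* if it is continuous and has compact sublevel sets. Since $\varphi(x)\le s$ implies $F(x)\le r+se$, the function $\varphi$ is coercive. Fix a minimizer $\bar x$ of $\varphi$ on $\mathcal X$, and put

$$\varphi^*=\varphi(\bar x),\qquad D=\varphi^*-\min_\Omega\varphi,\qquad b_k=\epsilon_k+p\tau_k\mu_k+2M/t_k .$$

We first check that the iterates are approximate solutions of the subproblems of [22].

**Proposition 4.1.** *The point $x^k$ is an $(\epsilon_k+2M/t_k)$-Pareto point of $\mathcal L_k$ on $\Omega$, and*

$$\varphi(x^k)+2\tau_k\theta(x^k)\le\varphi^*+b_k. \tag{4.1}$$

*Proof.* Since $|W|\le M$, the point $x^k$ is an $(\epsilon_k+2M/t_k)$-minimizer of $\Phi\circ\mathcal L_k$. This gives the first claim.

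By induction, $\delta^k\in[0,\delta^+]^p$. Together with $2[s]_+\le s+\sqrt{s^2+\mu^2}\le2[s]_++\mu$, this yields

$$2\tau_k\theta\le\mathcal P_k\le2\tau_k\theta+p\tau_k\mu_k+\tfrac12\delta^+\theta^2. \tag{4.2}$$

Comparing $x^k$ with $\bar x$ in Step 1 gives (4.1). $\square$

The next two theorems hold for every problem satisfying the assumptions. Their proofs follow standard lines.

**Theorem 4.2** (Admissibility). *Almost surely, $\{x^k\}$ is bounded and $\theta(x^k)\le(D+b_k)/(2\tau_k)=O(\sigma^{-k})$. In particular, all its accumulation points are feasible.*

*Proof.* The sequence $\{b_k\}$ is bounded. By (4.1), the iterates lie in one sublevel set of $\varphi$, and $2\tau_k\theta(x^k)\le D+b_k$. $\square$

**Theorem 4.3** (Optimality). *Let $t_k\to\infty$. Almost surely, every accumulation point of $\{x^k\}$ is Pareto optimal for (2.1). For Lebesgue-almost every reference point $r$, the sequence $\{F(x^k)\}$ also converges almost surely.*

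*Proof.* Here $b_k\to0$. By (4.1) and Theorem 4.2, every accumulation point minimizes $\varphi$ on $\mathcal X$, and is therefore Pareto optimal.

The value $\varphi^*$ is a Lipschitz function of $r$, hence differentiable almost everywhere. Fix a point of differentiability and a corresponding minimizer $x$. As a function of the reference point, $\varphi(x)-\varphi^*$ is nonnegative and vanishes at $r$. Thus

$$\partial\varphi^*/\partial r_j=-\exp\big(\beta(f_j(x)-r_j-\varphi^*)\big),\qquad j=1,\dots,q.$$

So all minimizers have the same image under $F$. As $\{x^k\}$ is bounded, $\{F(x^k)\}$ converges. $\square$

For weighted sums, the same generic uniqueness of the image appears in [18].

We now turn to the iterates themselves. For a coercive function $\ell$, write $m(\ell)=\min_\Omega(\ell+W)$. The first lemma controls inexact minimizers. Its uniqueness assertion is of a classical type [17].

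**Lemma 4.4.** *Let $\ell$ be deterministic and coercive. Almost surely, $\ell+W$ has a unique minimizer $y(\ell)$. If a random point $x\in\Omega$ and an integrable random variable $\eta\ge0$ satisfy $(\ell+W)(x)\le m(\ell)+\eta$, then*

$$\mathbb E\rho(x,y(\ell))\le n\,\psi\big(2\sqrt{\mathbb E\eta}\big).$$

*Proof.* Fix $i$, and condition on all the randomness in $W$ except $\xi_i$. Let $h(u)$ be the value of $m(\ell)$ when $\xi_i=u$. This is an infimum of affine functions with slopes in $[0,1]$. Hence $\nu=-h''$ is a nonnegative measure of mass at most $1$. For $s>0$, the function

$$\Delta_s(u)=2h(u)-h(u+s)-h(u-s)=\int[s-|u-w|]_+\,\nu(dw)$$

is nonnegative and has integral at most $s^2$. The normal density is less than $1/2$, so $\mathbb E\Delta_s(\xi_i)\le s^2/2$.

If $x$ and $x'$ are $\eta$-minimizers of $\ell+W$, then

$$h(\xi_i+s)\le h(\xi_i)+\eta+s\chi(x_i),\qquad h(\xi_i-s)\le h(\xi_i)+\eta-s\chi(x_i').$$

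Adding these inequalities, and then exchanging $x$ and $x'$, we obtain

$$|\chi(x_i)-\chi(x_i')|\le\frac{\Delta_s(\xi_i)+2\eta}{s}. \tag{4.3}$$

For exact minimizers, the left side is at most $\inf_{j\ge1}j\Delta_{1/j}(\xi_i)$, which has expectation zero. Since $\chi$ is injective, the minimizer is almost surely unique.

Now take $x'=y(\ell)$. The left side of (4.3) has expectation at most $\inf_{s>0}(s/2+2\mathbb E\eta/s)=2\sqrt{\mathbb E\eta}$. Apply Jensen's inequality to $\psi$ and sum over $i$. $\square$

The second lemma is the main estimate. Along an increasing family of functions, the expected movement of the minimizer is controlled by the increase of the minimum value.

**Lemma 4.5.** *Let $\ell_1\le\ell_2\le\dots\le\ell_K$ be deterministic and coercive. Then*

$$\sum_{k=1}^{K-1}\mathbb E\rho\big(y(\ell_k),y(\ell_{k+1})\big)\le\frac n2+\mathbb E\big[M\,(m(\ell_K)-m(\ell_1))\big].$$

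*Proof.* Let $\ell\le\tilde\ell$ be deterministic and coercive. Denote the minimizers of $\ell+W$ and $\tilde\ell+W$ by $y$ and $\tilde y$, and the minimum values by $m\le\tilde m$. It suffices to prove

$$2\,\mathbb E\rho(y,\tilde y)\le\mathbb Ev(\tilde y)-\mathbb Ev(y)+2\,\mathbb E[M(\tilde m-m)], \tag{4.4}$$

because these inequalities telescope and $n\le v\le2n$.

*Step 1: minimization over a finite set $T\subset\Omega$.* We prove (4.4) with $M$ replaced by $M_T=\max_T|W|\le M$. This statement depends only on the law of $(W(x))_{x\in T}$. We may therefore write $W(x)=\langle Z,u_x\rangle$, with $Z$ a standard Gaussian vector and $u_x\in\mathbb R^{|T|}$. By (3.1),

$$\|u_x\|^2=v(x),\qquad\|u_x-u_{x'}\|^2\ge2\rho(x,x').$$

In particular, the $u_x$ are distinct, so both minimizers over $T$ are almost surely unique.

For $\lambda>0$, define

$$h(z)=-\frac1\lambda\log\sum_{x\in T}\exp\big(-\lambda(\ell(x)+\langle z,u_x\rangle)\big),$$

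and define $\tilde h$ in the same way from $\tilde\ell$. Both functions are smooth and concave. Their gradients are convex combinations of the $u_x$, and their Hessians are bounded. Moreover, $0\le\tilde h-h\le\max_T(\tilde\ell-\ell)$.

The vector field $V=(\tilde h-h)\nabla h$ is thus bounded and has bounded derivatives. Gaussian integration by parts gives $\mathbb E\langle Z,V(Z)\rangle=\mathbb E\operatorname{div}V(Z)$, that is,

$$\mathbb E\big[(\tilde h-h)\langle Z,\nabla h\rangle\big]=\mathbb E\langle\nabla\tilde h-\nabla h,\nabla h\rangle+\mathbb E\big[(\tilde h-h)\operatorname{tr}\nabla^2h\big].$$

The last term is nonpositive by concavity, and $|\langle Z,\nabla h\rangle|\le M_T$. Hence

$$\mathbb E\langle\nabla h,\nabla h-\nabla\tilde h\rangle\le\mathbb E[M_T(\tilde h-h)].$$

Let $\lambda\to\infty$. Almost surely, $h(Z)\to m$ and $\nabla h(Z)\to u_y$, and likewise for $\tilde h$. Dominated convergence gives

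$$\mathbb E\langle u_y,u_y-u_{\tilde y}\rangle\le\mathbb E[M_T(\tilde m-m)].$$

The claim now follows from

$$2\rho(y,\tilde y)\le\|u_y-u_{\tilde y}\|^2=v(\tilde y)-v(y)+2\langle u_y,u_y-u_{\tilde y}\rangle .$$

*Step 2: passage to $\Omega$.* Take increasing finite sets $T_N$ that contain a fixed point $x^0$ and have dense union. By continuity, the minimum values over $T_N$ converge to $m$ and $\tilde m$. By coercivity and Lemma 4.4, the minimizers converge almost surely to $y$ and $\tilde y$.

All these minimum values lie between $\min\ell-M$ and $\tilde\ell(x^0)+M$. The functions $\rho$ and $v$ are bounded and continuous, and $\mathbb EM^2<\infty$. Dominated convergence proves (4.4). $\square$

To say how slowly the perturbation must fade, we set $t_0=0$ and

$$d_k=\varphi^*-\min_\Omega(\varphi+2\tau_k\theta)\in[0,D],\qquad S=\sum_{k\ge1}(t_k-t_{k-1})\,d_k .$$

We also set

$$\eta_k=t_k\Big(\epsilon_k+p\tau_k\mu_k+\frac{\delta^+(D+2\kappa n)^2}{8\tau_k^2}\Big).$$

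**Theorem 4.6** (Convergence with finite length). *Suppose that Assumptions 1–3 hold, that $\log t_k=o(k)$, and that $S<\infty$. Then*

$$\mathbb E\sum_{k\ge1}\rho(x^k,x^{k+1})\le3\kappa^2n^2+\kappa nS+2n\sum_{k\ge1}\psi\big(2\sqrt{\eta_k}\big)<\infty. \tag{4.5}$$

*Moreover, the following statements hold almost surely.*

*(a) We have $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a feasible point $x^*$.*

*(b) If $t_k\to\infty$, then $x^*$ is Pareto optimal for (2.1). If $t_k\to t<\infty$, it is a $(2M/t)$-Pareto point.*

*(c) If $\psi=\psi_*$, then for every $a>1$,*

$$\#\{k:\|x^{k+1}-x^k\|\ge\varepsilon\}=O\big(\log^a(1/\varepsilon)\big)\qquad(\varepsilon\to0),$$

*with a random constant. In particular, $\sum_k\|x^{k+1}-x^k\|^s<\infty$ for every $s>0$.*

*Proof.* *Step 1: an increasing family.* Put

$$H_k=\varphi+2\tau_k\theta-\varphi^*,\qquad S_k=\sum_{i\le k}(t_i-t_{i-1})d_i,\qquad\ell_k=t_kH_k+S_k .$$

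The functions $\ell_k$ are deterministic and coercive. Since $H_{k+1}\ge H_k$ and $H_{k+1}\ge-d_{k+1}$,

$$\ell_{k+1}-\ell_k=t_k(H_{k+1}-H_k)+(t_{k+1}-t_k)(H_{k+1}+d_{k+1})\ge0 .$$

Also $\ell_1\ge0$ and $\ell_k(\bar x)=S_k\le S$. Hence $m(\ell_K)-m(\ell_1)\le S+2M$ for all $K$. With $y^k=y(\ell_k)$, Lemma 4.5 and (3.2) give

$$\mathbb E\sum_{k\ge1}\rho(y^k,y^{k+1})\le\frac n2+2\kappa^2n^2+\kappa nS\le3\kappa^2n^2+\kappa nS. \tag{4.6}$$

*Step 2: comparison of $x^k$ with $y^k$.* The point $y^k$ minimizes $H_k+W/t_k$. Comparing it with $\bar x$ gives $H_k(y^k)\le2M$, so that $\theta(y^k)\le(D+2M)/(2\tau_k)$.

Next compare $x^k$ with $y^k$ in Step 1 of the algorithm. Use the left inequality of (4.2) at $x^k$ and the right one at $y^k$. After multiplication by $t_k$, we find

$$(\ell_k+W)(x^k)\le m(\ell_k)+t_k\Big(\epsilon_k+p\tau_k\mu_k+\frac{\delta^+(D+2M)^2}{8\tau_k^2}\Big).$$

This holds pathwise, however the multipliers depend on $W$. By (3.2), the last term has expectation at most $\eta_k$. Lemma 4.4 therefore gives

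$$\mathbb E\rho(x^k,y^k)\le n\,\psi(2\sqrt{\eta_k}).$$

The first inequality in (4.5) follows from this bound, (4.6) and the triangle inequality.

The sequences $\epsilon_k$, $\tau_k\mu_k$ and $\tau_k^{-2}$ decay geometrically, while $\log t_k=o(k)$. Thus $2\sqrt{\eta_k}\le\exp(-ck)$ for some $c>0$ and all large $k$. By (2.2), the bound in (4.5) is finite.

*Step 3: consequences.* Almost surely, $L=\sum_k\rho(x^k,x^{k+1})$ is finite and the iterates are bounded. There is then a random $c>0$ such that, for all $k$,

$$c\|x^{k+1}-x^k\|\le\max_i|\chi(x_i^{k+1})-\chi(x_i^k)|\le1 .$$

Consequently, $\sum_k\psi(c\|x^{k+1}-x^k\|)\le L$. Since $\psi(s)\ge s$ on $[0,1]$, the sequence has finite length. Its limit is feasible by Theorem 4.2, which proves (a).

If $t_k\to\infty$, statement (b) follows from Theorem 4.3. Otherwise, (4.1) gives $\varphi(x^*)\le\varphi^*+2M/t$.

For (c), choose $j$ with $1+1/j\le a$. The number of steps of length at least $\varepsilon$ is at most

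$$\frac{L}{\psi_*(c\varepsilon)}\le\frac{2^jL}{\psi_{1+1/j}(c\varepsilon)}=O\big(\log^a(1/\varepsilon)\big).$$

Summing over dyadic values of $\varepsilon$ gives the last claim. $\square$

A linearly convergent sequence makes $O(\log(1/\varepsilon))$ steps longer than $\varepsilon$, and (c) nearly matches this count. It does not say when those steps occur, so it is not a rate in $k$.

## 5. A practical algorithm

### 5.1. Choice of the schedule

A constant schedule $t_k=t$ gives $S\le tD$. Theorem 4.6 then applies to every problem satisfying Assumptions 1 and 2, with a $(2M/t)$-Pareto limit. To obtain an exactly Pareto optimal limit, we need both $t_k\to\infty$ and $S<\infty$.

For $s\ge0$, put

$$\omega(s)=\varphi^*-\min\{\varphi(x):x\in\Omega,\ g(x)\le se\}.$$

This function is nondecreasing, and $\omega(s)\to0$ as $s\to0$ by coercivity. A minimizer $z$ of $\varphi+2\tau_k\theta$ satisfies $2\tau_k\theta(z)\le D$ and $d_k\le\varphi^*-\varphi(z)$. Therefore

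$$d_k\le\omega\big(D/(2\tau_k)\big)\to0. \tag{5.1}$$

Our first schedule requires no knowledge of the problem.

**Proposition 5.1.** *The schedule $t_k=k$ satisfies the hypotheses of Theorem 4.6 under the Dini condition*

$$\int_0^1\frac{\omega(s)}s\,ds<\infty. \tag{5.2}$$

*Condition (5.2) holds in each of the following cases.*

*(i) The map $F$ is locally Hölder continuous, and $\operatorname{dist}(x,\mathcal X)\le C\theta(x)^\alpha$ on $\{x\in\Omega:\varphi(x)\le\varphi^*\}$ for some $C,\alpha>0$.*

*(ii) The constraints are replaced by $g(x)\le be$, where $b$ is any feasible level outside a Lebesgue-null set that depends on the data and on $\Phi$.*

*Proof.* Here $S=\sum_kd_k$. Since $\tau_k$ is geometric and $\omega$ is monotone, (5.1) and (5.2) give $S<\infty$.

In case (i), a minimizer in the definition of $\omega(s)$ lies in the compact set $\{\varphi\le\varphi^*\}$, within distance $C(ps)^\alpha$ of $\mathcal X$. As $\varphi$ is Hölder continuous on compact sets, $\omega(s)=O(s^{\alpha'})$ for some $\alpha'>0$.

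Case (ii) is Clarke's argument for generic calmness [9]. The optimal value is monotone in $b$, hence differentiable almost everywhere, and $\omega(s)=O(s)$ at each point of differentiability. $\square$

Our second schedule is adaptive. It covers the regularity hypothesis of the barrier method in [14, condition (6)], with no rate assumed for $\omega$.

**Proposition 5.2.** *Let $\bar d_k\in[d_k,+\infty]$ be deterministic. Set $t_1=1$. For $k\ge2$, set $t_k=t_{k-1}+1$ if $\bar d_k\le2^{-t_{k-1}}$, and $t_k=t_{k-1}$ otherwise.*

*(i) We have $t_k\le k$ and $S\le D+1$. If $\bar d_k\to0$, then $t_k\to\infty$. In particular, every problem satisfying Assumptions 1 and 2 admits a schedule for which Theorem 4.6 gives a Pareto optimal limit.*

*(ii) Suppose that $\inf\{\varphi(x):x\in\Omega,\ g(x)<0\}=\varphi^*$. Then bounds $\bar d_k\to0$ are obtained by approximately solving two unperturbed penalty subproblems per iteration.*

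*Proof.* (i) We have $S\le d_1+\sum_{j\ge1}2^{-j}$. If $\bar d_k\to0$, the schedule cannot be eventually constant. By (5.1), the choice $\bar d_k=d_k$ proves the last claim.

(ii) From a $(1/k)$-minimizer of $\varphi+2\tau_k\theta$, we obtain a number

$$L_k\in[\varphi^*-d_k-1/k,\ \varphi^*-d_k].$$

Let $z^k$ be a $(1/k)$-minimizer over $\Omega$ of $\varphi+2\tau_k\sum_i[g_i+\tau_k^{-1/2}]_+$. Both choices are made without using $W$. Put $\bar d_k=\varphi(z^k)-L_k$ if $z^k\in\mathcal X$, and $\bar d_k=+\infty$ otherwise. Then $\bar d_k\ge d_k$.

Fix $y\in\Omega$ with $g(y)<0$. For large $k$,

$$\varphi(z^k)+2\tau_k\sum_i[g_i(z^k)+\tau_k^{-1/2}]_+\le\varphi(y)+1/k .$$

If $z^k$ is infeasible, the left side is at least $\min_\Omega\varphi+2\sqrt{\tau_k}$. Hence $z^k$ is eventually feasible, and $\limsup\varphi(z^k)\le\varphi(y)$. Taking the infimum over $y$ and using $L_k\to\varphi^*$, we get $\bar d_k\to0$. $\square$

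### 5.2. Test problems and comparison with other methods

We now construct problems that limit what any method can achieve. In this subsection, $\Omega=[0,1]^n$, $p=1$, and $q\ge1$ is arbitrary. We write $P=(F,g)$ for the data and use a model in the spirit of computable analysis [23].

**Definition 5.3.** A *finite-precision method* consists of accuracies $\alpha_k>0$ and of rules that produce $x^k\in\Omega$ from continuous maps $P_1,\dots,P_k$. The rules are arbitrary and may depend measurably on a random seed.

An *input* for $P$ is a deterministic sequence $(P_k)$ with $\|P_k-P\|_\infty\le\alpha_k$. The method is *correct* if, for every feasible problem with $C^\infty$ data and every input for it, almost surely all accumulation points are weakly Pareto optimal.

Correctness is the conclusion of the main theorem of [22]. Algorithm 1 with $\delta^+=0$ and $t_k=k$ gives a correct method. Indeed, take $\alpha_k=\epsilon_k/(1+2\tau_k)$ and use $P_k$ in Step 1. The result is a run for $P$ with tolerances $3\epsilon_k$.

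**Theorem 5.4** (Lower bounds). *Consider any correct finite-precision method. In each case below, there are a feasible problem with $C^\infty$ data and an input for it with the stated property.*

*(a) For $n=2$: the objectives are linear, the constraint is convex, and $\{x^k\}$ diverges almost surely.*

*(b) For $n=2$ and a deterministic method: $g\equiv-1$ and $\sum_k\|x^{k+1}-x^k\|=\infty$.*

*(c) For $n=1$: $g\equiv-1$ and $\mathbb E\sum_k\psi_1(|x^{k+1}-x^k|)=\infty$.*

*(d) For any $n$: $g\equiv-1$ and $\mathbb E\sum_k\|x^{k+1}-x^k\|_1\ge\frac n{16}\lfloor n/6\rfloor$.*

*Proof.* All four cases use one construction. Start from smooth data $P^{(0)}$, and put $k_0=1$ and $P_1=P^{(0)}$. At stage $l\ge1$, choose a $C^\infty$ map $Q_l$ and a number $c_l>0$ with

$$c_l\|Q_l\|_{C^l}\le2^{-l}\min\{1,\alpha_1,\dots,\alpha_{k_{l-1}}\}.$$

Set $P^{(l)}=P^{(l-1)}+c_lQ_l$. In each case this problem will be feasible. Let $Z_l$ be its weak Pareto set.

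The sequence $P_1,\dots,P_{k_{l-1}},P^{(l)},P^{(l)},\dots$ is an input for $P^{(l)}$. On this input, correctness and compactness give $\operatorname{dist}(x^k,Z_l)\to0$ almost surely. We choose a large index $k_l>k_{l-1}$ and set $P_k=P^{(l)}$ for $k_{l-1}<k\le k_l$.

By the choice of $c_l$, the limit $P=\lim_lP^{(l)}$ is $C^\infty$ and $(P_k)$ is an input for it. Later stages do not change $x^1,\dots,x^{k_l}$.

(a) Let all objectives equal $x_2$, and start from $g=0$. Let $\phi$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and is positive elsewhere. At stage $l$, add $c_l\phi(a_l(x_1)-x_2)$ to $g$, where

$$a_l(x_1)=1-4^{-l}\big(2+(-1)^l(2x_1-1)\big).$$

On $[0,1]$, we have $0<a_1<a_2<\dots<1$. The feasible set at stage $l$ is thus $\{x\in\Omega:x_2\ge a_l(x_1)\}$, and the edge $x_2=1$ remains feasible in the limit.

The set $Z_l$ is a single point, whose first coordinate is $1$ for even $l$ and $0$ for odd $l$. Choose $k_l$ so that $\operatorname{dist}(x^{k_l},Z_l)>1/4$ has probability at most $2^{-l}$. By the Borel–Cantelli lemma, $\{x^k\}$ diverges almost surely.

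In the remaining cases, $g\equiv-1$ and all objectives equal one function, initially zero. Every compact set is the zero set of a nonnegative $C^\infty$ function. By adding such a function to the objectives, we can make $Z_l$ any nonempty compact subset of $Z_{l-1}$, where $Z_0=\Omega$.

(b) Obtain $Z_l$ by removing from $Z_{l-1}$ the open disc with center $x^{k_{l-1}}$ and radius $1/(3l)$. The discs have total area $\pi^3/54<1$, so $Z_l\neq\emptyset$. Choose $k_l$ with $\operatorname{dist}(x^{k_l},Z_l)\le1/(6l)$. Then $\|x^{k_l}-x^{k_{l-1}}\|\ge1/(6l)$, and the length is infinite.

For (c) and (d), we use an elimination argument of the kind familiar from metrical task systems [7]. Let $\varrho$ be a continuous metric on $\Omega$. Suppose that $Z_{l-1}$ contains nonempty compact sets $A$ and $A'$ at $\varrho$-distance at least $s_l>0$. Since $\varrho(x,A)+\varrho(x,A')\ge s_l$ for all $x$, we can choose $Z_l\in\{A,A'\}$ with $\mathbb E\varrho(x^{k_{l-1}},Z_l)\ge s_l/2$. By bounded convergence, we can then choose $k_l$ with $\mathbb E\varrho(x^{k_l},Z_l)\le s_l/4$. Hence

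$$\mathbb E\sum_{k_{l-1}\le k<k_l}\varrho(x^k,x^{k+1})\ge s_l/4. \tag{5.3}$$

(c) Take $\varrho(x,y)=\psi_1(|x-y|)$, and let $A$ and $A'$ be the outer thirds of the interval $Z_{l-1}$. Then $s_l=\psi_1(3^{-l})=(1+\frac l2\log3)^{-1}$, whose sum diverges.

(d) Take $\varrho(x,y)=\|x-y\|_1$. By Hoeffding's inequality, at most $2^n\exp(-n/8)$ vertices of the cube lie within distance $n/4$ of a given vertex. A greedy selection therefore gives $2^{\lfloor n/6\rfloor}\le\exp(n/8)$ vertices at mutual distance at least $n/4$. For $\lfloor n/6\rfloor$ stages, split the surviving vertices into equal halves $A$ and $A'$, and apply (5.3) with $s_l=n/4$. Afterwards, take $Q_l=0$. $\square$

By (a), no single finite-precision method converges to a solution on all problems. Some restriction, such as those of Section 5.1, is therefore necessary.

In (b)–(d), we have $D=S=0$, so Theorem 4.6 applies with $t_k=k$. By (b), finite length cannot be guaranteed without randomization. By (c), the finiteness in (4.5), which holds for $\psi_a$ with $a>1$, fails at $a=1$ for every correct method. Finally, take $\psi(s)=\min\{s,1\}$, $\delta^+=0$, and small enough $\mu_1$ and $\epsilon_k$. Then (4.5) bounds the expected length in the norm $\|\cdot\|_1$ on these problems by $4\kappa^2n^2$, which matches (d) up to an absolute constant for $n\ge6$.

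## 6. Conclusion

We have given a randomized variant of the hyperbolic augmented Lagrangian algorithm for feasible problems with continuous data and compact level sets. When the perturbation fades slowly enough, the whole sequence converges almost surely, with finite length, to a Pareto optimal point. Explicit schedules are available under a Dini condition or under the barrier hypothesis. In the finite-precision model, both randomization and some condition on the problem are necessary.

The analysis requires approximate global minimizers, and the perturbed subproblems are nonconvex even for convex data. It remains open whether a similar estimate holds for local subproblem solvers, and whether the adaptive penalty test of [22] can be retained.
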